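\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Learning to Continuously Optimize with Bounded Memory:\\ A Test-Time Selection Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continual learning (CL) aims to preserve performance on past episodes with a small memory. In the worst case this is impossible: a one-pass learner needs memory linear in the number of episodes, even if one model fits them all. In resource allocation, however, a decision can be evaluated before it is used. A learner can therefore keep a portfolio of models and select among them at test time.

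We show that selection removes the memory barrier, and we determine its price. Consider a class of $N$ models and an obliviously chosen stream, of any length, on which the best of some $m$ models always meets the performance target. With room for $M$ samples, the smallest portfolio that forgets each sample with probability at most $\eta$ has size
\[
(2+o(1))\,m^2\,\frac{\ln N\,\ln(1/\eta)}{\ln^2 M}
\]
in the worst case over classes. This holds for fixed $m$ when $M$ is subpolynomial in $N$ and $1/\eta$ and superpolynomial in their logarithms. We also show that, in realizable classification with $2^d$ classifiers, a memory independent of the number of tasks suffices to recover any past task to error $\epsilon$ from $O(\ln d/\epsilon)$ fresh examples. This order is optimal in the worst case for $k$ tasks, $d\le k\le2^{\sqrt d}$, unless the memory exceeds $k/d$ bits. The results place no limit on training time.
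\end{abstract}

\section{Introduction}
Neural networks can replace iterative solvers for power control and beamforming \cite{sun18,liang,alkhateeb}, but they degrade when the channel statistics change. Sun, Pu, Fu, Chang and Hong \cite{source} brought CL to this problem. In their model the environment passes through episodes with unknown boundaries. Their learner replays a small set of samples on which the system performs badly, in the hope of matching joint training on all the data. They leave open what can be guaranteed about the whole stream, and how well such a learner generalizes.

{\bf The memory barrier.} In full generality the hope cannot be met. Exact CL requires essentially perfect memory \cite{knoblauch}. Approximate one-pass CL requires memory linear in the number of tasks, even when a perfect classifier exists and the learner may output any function \cite{cpp}. No rule for selecting replay samples avoids this bound.

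{\bf Test-time selection.} The formulation in \cite{source} uses a feature that classification lacks. The performance of a model on a sample, such as its sum-rate, can be computed from the channel alone. There it is used to choose samples during training. It can also be used to choose a \emph{model} during operation, and the bound of \cite{cpp} does not cover such learners. Keeping one model per episode would work, but at linear cost. We ask how many models are needed when the memory is fixed and the episodes never stop.

{\bf Contributions.} We assume throughout that the environment does not react to the learner's random choices, and we do not restrict computation.

\noindent{\bf 1)} We give a boundary-free algorithm whose storage does not depend on the length of the stream. Suppose that one of $N$ models meets the target on every sample. Then $\lceil e\ln N\rceil$ stored samples and $O(\ln N\ln(e/\eta))$ checkpoints retain each past sample with probability $1-\eta$ (Theorem~\ref{t:up}). The expected outage on fresh samples of a past episode is at most $\eta+\lceil e\ln N\rceil/(\text{episode length})$ (Theorem~\ref{t:gen}). If no such model exists, a variant working on sufficiently large batches approaches the worst-episode performance of joint training (Theorem~\ref{t:joint}). No convexity is needed.

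\noindent{\bf 2)} Our main result is a matching converse for all learners, including those that encode their memory arbitrarily and revise the whole portfolio at every step (Theorems~\ref{t:low} and \ref{t:law}). In the regime stated in the abstract, it identifies the worst-case portfolio size up to a factor $1+o(1)$.

\noindent{\bf 3)} When performance cannot be computed, a few labeled examples can make the selection. For realizable classification with $2^d$ classifiers, $O(\ln d/\epsilon)$ examples recover a past task, whereas learning it anew can take $\Omega(d/\epsilon)$. The logarithm is necessary in the range stated in the abstract (Theorem~\ref{t:recall}).

\section{Literature Review}
\subsection{Selection in Wireless Communication}
Liang et al.\ \cite{liang} run several power control networks and use the output with the largest sum-rate. Our deployment rule is theirs. They use it to improve an offline-trained system, whereas we study its effect on the memory needed for CL.

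\subsection{Continual Learning}
The closest theoretical work is that of Chen, Papadimitriou and Peng \cite{cpp}. Besides the linear lower bound, they show that logarithmically many passes over the tasks permit a small memory. We keep a single pass and change what is allowed at test time.

Freezing a network for every task or stage is a familiar way to avoid forgetting \cite{rusu,hess}, and its cost grows with their number. Measuring retention by the speed of recovery is advocated in \cite{he,inamdar}. We know of no earlier matching bounds on the number of examples that recovery requires under a memory constraint.

\subsection{Related Methods}
\subsubsection{Online and streaming covering}
If a model is viewed as the set of samples that it serves, our problem is set cover with arriving elements. The online method of Alon et al.\ \cite{alon} covers $T$ samples with $O(m\ln N\ln T)$ models, which is fewer than ours when $m$ is large. Online lower bounds rely on choices being irrevocable, so they do not apply to our learners. The streaming results in \cite{akl,bem,as} concern arriving sets or incidences. Here each element arrives whole, and the memory is far smaller than both $N$ and $T$.

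\subsubsection{Techniques that we build on}
Our bound on the number of stored samples is the halving argument \cite{littlestone}, and the storage test resembles query by committee \cite{qbc}. Old solutions are also retained in \cite{bw} and, for enclosing balls, in \cite{ball}. The converses use the standard information bound for the index problem (see \cite{knr}), chained across several parties as in \cite{cdk}. Giving a hypothesis an index and a value, with the index revealed too late, is a device from \cite{cpp}. The new ingredients are a staggered freezing schedule, an overlapping-window construction that matches it, and the construction for recall.

\section{The Episodic Environment with Test-Time Selection}
A \emph{system} consists of a set $\Omega$ of models, a set $\cZ$ of samples, and a jointly measurable relation ``$\bT$ \emph{serves} $z$''. A collection of models serves $z$ if one of its members does. Samples $z_1,\dots,z_T$ arrive one at a time, and after time $t$ the learner holds a \emph{portfolio} $\cP_t\subseteq\Omega$. A stream is \emph{$m$-feasible} if some $m$-tuple of models serves all its samples. Write
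\[
G(z)=\{W\in\Omega^m: W\text{ serves }z\}.
\]
The learner knows the system. It knows neither $T$ nor the episode boundaries.

\subsection{A Motivating Example}
For an interference channel $\bh$ with $K$ links and powers $0\le p_i\le P_{\max}$, the sum-rate is
\begin{equation}\label{e:rate}
R(\mathbf p;\bh)=\sum_{i=1}^K\ln\Big(1+\frac{|h_{ii}|^2p_i}{\sum_{j\ne i}|h_{ij}|^2p_j+\sigma_i^2}\Big).
\end{equation}
Let $\pi(\bT;\bh)$ be the output of a network with weights $\bT$. A sample is a channel with a target rate, for instance a fixed fraction of the rate of a reference solver. The model $\bT$ serves it if $R(\pi(\bT;\bh);\bh)$ reaches the target. A base station evaluates \eqref{e:rate} for every member of the portfolio and uses the best output. It then meets the target whenever the portfolio serves the sample. Networks whose weights occupy $d$ bits form a class of size $N\le2^d$. In beam prediction, the same selection is made by probing the proposed beams.

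\section{CL with a Portfolio of Checkpoints}
\subsection{Memory-Bounded Learners}
An \emph{$S$-bit learner} has at most $2^S$ states between arrivals. Its next state is a function of its state and the new sample, and its portfolio is a function of its state. Both functions may depend on the time and on a random string. They are defined on all inputs, feasible or not.

For a finite system, an \emph{$(M,L)$-learner} has portfolios of at most $L$ models and
\begin{equation}\label{e:bits}
S=M\log_2(|\cZ|+1)+L\log_2|\Omega|.
\end{equation}
This is the space taken by up to $M$ samples and $L$ models, but the learner may use it in any way. Its \emph{forgetting is at most $\eta$} if, for every $m$-feasible stream,
\begin{equation}\label{e:forget}
\mathbb P(\cP_T\text{ does not serve }z_t)\le\eta\qquad\text{for all }t\le T.
\end{equation}
Let $L^*(N,m,M,\eta)$ be the least $L$ such that every finite system with $|\Omega|\le N$ has an $(M,L)$-learner with forgetting at most $\eta$.

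\subsection{The Proposed Approach}
The algorithm also applies to infinite classes, under the following assumptions.

\begin{assumption}[Feasibility]\label{a:feas}
The learner has a probability measure $\rho$ on $\Omega^m$ and a number $D>0$ such that $\rho\big(\bigcap_{t\le T}G(z_t)\big)\ge e^{-D}$.
\end{assumption}

\begin{assumption}[Oblivious Environment]\label{a:obl}
The stream is independent of the learner's random choices.
\end{assumption}

If $|\Omega|\le N$, every $m$-feasible stream satisfies Assumption~\ref{a:feas} with $\rho$ uniform and $D=m\ln N$.

Let $V$ be the set of tuples that serve every sample in the memory $\cM$, and call $x=-\ln\rho(V)$ its \emph{depth}. We store a sample when a noticeable fraction of $V$ fails on it. A discarded sample is served by nearly all of $V$, and this remains true while the depth has grown only a little. We therefore freeze checkpoints at regular intervals of depth. Since the depth is bounded, so is the number of checkpoints.

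Given an integer $M>D$ and $\eta\in(0,1)$, set
\begin{equation}\label{e:par}
\sigma=\ln\frac MD,\qquad n=1+\Big\lceil\frac{2\ln(1/\eta)}{\sigma}\Big\rceil,\qquad
\Delta=\frac\sigma n,\qquad J=\Big\lfloor\frac D\Delta\Big\rfloor+n.
\end{equation}

\begin{algorithm}[ht]
\caption{Replay with staggered checkpoints}\label{alg}
Set $\cM=\emptyset$ and $V=\Omega^m$. Draw $W_1,\dots,W_J$ independently from $\rho$\;
\While{a sample $z_t$ arrives}{
 \If{$\rho(V\setminus G(z_t))>e^{-\sigma}\rho(V)$}{
  add $z_t$ to $\cM$, and set $V\leftarrow V\cap G(z_t)$ and $x\leftarrow-\ln\rho(V)$\;
  stop if $x>D$\;
  for every $j\le J$ with $j\Delta>x$, redraw $W_j$ independently from $\rho(\cdot\mid V)$\;
 }
 let $\cP_t$ consist of the models in $W_1,\dots,W_J$\;
}
\end{algorithm}

\begin{remark}{\bf (Computation)}
The set $V$ is determined by $\cM$ and needs no extra storage. Line 6 is an idealized form of retraining on the memory from a random start. Lines 3 and 6 can be computationally hard, and we do not claim that gradient training implements them.
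\end{remark}

\subsection{Retention and Generalization}
Let $V_t$ and $x_t$ be the values after time $t$, with $V_0=\Omega^m$ and $x_0=0$. They depend only on $z_1,\dots,z_t$, and not on the random draws. Call $z\in\cZ$ \emph{light at time $t$} if $\rho(V_t\setminus G(z))\le e^{-\sigma}\rho(V_t)$.

\begin{lemma}\label{l:key}
Fix a stream on which Algorithm~\ref{alg} does not stop. Then at most $M$ samples are stored, and $z_t$ is light at time $t$ for every $t$. If a fixed $z\in\cZ$ is light at some time $t\le T$, then $\cP_T$ fails to serve $z$ with probability at most $\eta$.
\end{lemma}
\begin{proof}
Each stored sample increases the depth by more than $-\ln(1-e^{-\sigma})\ge D/M$, and $x_T\le D$. This proves the first claim. The second holds whether or not $z_t$ is stored.

For the third, let $j=\lfloor x_t/\Delta\rfloor+i$ with $1\le i\le n$. Then $j\le J$ and $x_t<j\Delta\le x_t+i\Delta$. Let $\tau\in[t,T]$ be the last time with $x_\tau<j\Delta$. At time $T$, the tuple $W_j$ has law $\rho(\cdot\mid V_\tau)$. Since $V_\tau\subseteq V_t$,
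\[
\mathbb P(W_j\notin G(z))\le\frac{\rho(V_t\setminus G(z))}{\rho(V_\tau)}
\le\frac{e^{-\sigma-x_t}}{e^{-x_t-i\Delta}}=e^{-(n-i)\Delta}.
\]
These $n$ tuples are independent. They all fail with probability at most $e^{-\Delta n(n-1)/2}=e^{-\sigma(n-1)/2}\le\eta$.
\end{proof}

\begin{theorem}[Retention]\label{t:up}
Under Assumptions~\ref{a:feas} and \ref{a:obl}, Algorithm~\ref{alg} stores at most $M$ samples and satisfies \eqref{e:forget}. Its portfolio has at most
\begin{equation}\label{e:up}
2m\Big(1+\frac{D}{\ln(M/D)}\Big)\Big(1+\frac{\ln(1/\eta)}{\ln(M/D)}\Big)
\end{equation}
models.
\end{theorem}
\begin{proof}
The set $V_t$ contains $\bigcap_{u\le T}G(z_u)$, so the algorithm never stops. Condition on the stream and apply Lemma~\ref{l:key}. The portfolio has at most $mJ\le mn(1+D/\sigma)$ models, and $n\le2+2\ln(1/\eta)/\sigma$.
\end{proof}

The same portfolio generalizes to unseen samples from an earlier episode.

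\begin{theorem}[Generalization]\label{t:gen}
Let the stream be random, satisfy Assumption~\ref{a:feas} almost surely, and satisfy Assumption~\ref{a:obl}. Let $\cE\subseteq\{1,\dots,T\}$ be a fixed nonempty set of times at which $z_t$ is drawn from a distribution $\mu$, independently of the earlier samples. Then Algorithm~\ref{alg} satisfies
\[
\mathbb E\,\mu\{z:\cP_T\text{ does not serve }z\}\le\eta+\frac M{|\cE|}.
\]
\end{theorem}
\begin{proof}
Let $\alpha_t=\mu\{z:z\text{ is not light at time }t-1\}$. Given the stream, Lemma~\ref{l:key} and Fubini's theorem bound the expected outage by $\eta+\alpha_t$ for every $t\in\cE$. For these $t$, $\mathbb E\alpha_t$ is the probability that $z_t$ is stored. Hence $\sum_{t\in\cE}\mathbb E\alpha_t\le M$, and averaging over $\cE$ gives the result.
\end{proof}

For a finite class, take $M=\lceil em\ln N\rceil$ and $\eta$ of order $1/|\cE|$. The outage is then $O(m\ln N/|\cE|)$, which is the order of the standard bound for joint training on all the data.

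\subsection{Comparison with Joint Training}
We now drop feasibility. Let $|\Omega|=N\ge2$, and let $U(\bT;\bh)\in[0,1]$ be any utility, such as a normalized sum-rate. As in \cite{source}, data arrive in batches $\cD_1,\dots,\cD_T$. Batch $\cD_t$ holds $w$ independent samples from a distribution $\mu_t$, where $\mu_1,\dots,\mu_T$ is an arbitrary fixed sequence. Put
\[
U_t(\bT)=\mathbb E_{\bh\sim\mu_t}U(\bT;\bh),\qquad \mathrm{OPT}=\max_{\bT}\min_{t\le T}U_t(\bT).
\]

\begin{theorem}[Worst-Episode Performance]\label{t:joint}
Let $\epsilon,\delta\in(0,1)$ and $w\ge\ln(2NT/\delta)/(2\epsilon^2)$, and let Assumption~\ref{a:obl} hold. Put $L_0=2(1+\ln N)(1+\ln(1/\delta))$. There is a learner that stores at most $(1+1/\epsilon)\lceil e\ln N\rceil$ batches and $(1+1/\epsilon)L_0$ models, with the following property. Fix $t\le T$. Given $\lceil\ln(2L_0/\delta)/(2\epsilon^2)\rceil$ fresh samples from $\mu_t$ after time $T$, but not the index $t$, it selects one model $\widehat\bT$ with
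\[
U_t(\widehat\bT)\ge\mathrm{OPT}-5\epsilon
\]
with probability at least $1-3\delta$.
\end{theorem}
\begin{proof}
For each $\gamma\in\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$, run Algorithm~\ref{alg} on the batches. Use $m=1$, uniform $\rho$, $D=\ln N$, $M=\lceil eD\rceil$ and $\eta=\delta$. In this copy, a model serves a batch if its average utility on the batch is at least $\gamma$. Delete any copy that stops. Since $\sigma\ge1$, each copy holds at most $L_0$ models. Let $\hat\gamma$ be the largest surviving value. It exists because $\gamma=0$ survives, and it depends only on the data.

By Hoeffding's inequality, with probability $1-\delta$ all $NT$ batch averages are within $\epsilon$ of their means. Every copy with $\gamma\le\mathrm{OPT}-\epsilon$ then survives, so $\hat\gamma\ge\mathrm{OPT}-2\epsilon$. By Lemma~\ref{l:key}, with conditional probability $1-\delta$ some model of copy $\hat\gamma$ serves $\cD_t$. That model has $U_t\ge\mathrm{OPT}-3\epsilon$. Select the model of this copy with the best average on the fresh samples. By Hoeffding's inequality, this loses at most $2\epsilon$ more with probability $1-\delta$.
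\end{proof}

When an old environment returns, the portfolio thus needs to be evaluated only on a few samples. A single network can be used for the rest of the episode.

\section{Optimality Results}
\subsection{The Memory--Portfolio Tradeoff}
Algorithm~\ref{alg} stores raw samples and never revises a frozen checkpoint. The next theorem limits what any other strategy can achieve.

\begin{theorem}[Converse]\label{t:low}
Let $m,n,H,L\ge1$, $r\ge2$ and $E\ge mn$ be integers with
\begin{equation}\label{e:cond}
L\,\frac{n(n+1)}2<H\,(E+1-mn).
\end{equation}
Put $q=r^{mn}$, $B=H(L+1)$ and $Q=4B^2q^2$. There are a system with
\[
|\Omega|=m\,r^{H+n-1}Q,\qquad |\cZ|+1\le H\,r^{mH}(2Er)^E\,Q^{E^m},
\]
and a distribution on $m$-feasible streams of a fixed length $T\le B(2Er)^E$, with the following property. For every $S$-bit learner with $S\le q/(8B^2)$ and portfolios of at most $L$ models, $\cP_T$ fails to serve some sample of the stream with probability at least $1/2$.
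\end{theorem}
\begin{proof}
See Appendix~\ref{s:low}.
\end{proof}

Together with Theorem~\ref{t:up}, this gives our main result.

\begin{theorem}[The Tradeoff]\label{t:law}
Let $M\ge2$, $a=\ln N/\ln M$ and $b=\ln(1/\eta)/\ln M$.

\noindent(1) Along any sequence of parameters with $a,b\to\infty$ and $m\ln(mab)=o(\ln M)$,
\[
L^*(N,m,M,\eta)=(2+o(1))\,m^2ab.
\]
(2) For every $m$ there is a constant $C_m$ such that, if $a,b\ge C_m$ and $M\ge\max\{C_m,(m\ln N)^2,\ln(1/\eta)\}$, then
\[
ab/C_m\le L^*(N,m,M,\eta)\le C_m\,ab.
\]
Both lower bounds remain valid if \eqref{e:forget} is required only on average over $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{s:law}.
\end{proof}

In regime (1), the best worst-case forgetting therefore decays exponentially in the portfolio size, with exponent $(1+o(1))\ln^2M/(2m^2\ln N)$. Part (2) includes memories that are only polynomial in the description length of a model.

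\begin{remark}{\bf (Small Portfolios)}
Let $T\ge16(L+1)^6$ and $L\le\ln N/\ln T-4$. In Theorem~\ref{t:low}, take $m=n=E=1$, $H=L+1$ and $r=\lfloor T/B\rfloor$. The stream constructed in the proof then has length $Br\le T$, and $|\Omega|\le4T^{L+3}\le N$. Serving the whole stream with probability above $1/2$ requires more than $T/(16(L+1)^6)$ bits. On the other hand, fix $\theta>0$ and apply Theorem~\ref{t:up} with $M=\lceil T^\theta\ln N\rceil$ and $\eta=T^{-2}$. Then $O_\theta(1+\ln N/\ln T)$ models serve the whole stream with probability $1-1/T$. In particular, a portfolio of constant size does not remove the linear memory barrier for all classes.
\end{remark}

\begin{remark}{\bf (Scope of the Converse)}
The converse is a worst-case statement over classes, and a particular architecture may be easier. Appendix~\ref{s:embed} realizes the hard system in problem \eqref{e:rate}, with a codebook of on--off schedules as the class. The converse also covers the case where $\Omega$ is the set of all actions and the test reveals only whether each trial succeeded. There, any adaptive strategy with $L$ trials defines a portfolio, namely the actions that it tries when every trial fails.
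\end{remark}

\subsection{The Cost of Recalling a Task}
We finally consider the realizable classification model of \cite{cpp}. There are $k$ tasks, each a distribution on labeled examples, and one classifier in a known class has zero error on all of them. The learner samples from the tasks in order, in one pass. We add one step. At the end, the learner receives $s$ fresh labeled examples from one task, without its index, and may output any classifier.

\begin{theorem}[Recall]\label{t:recall}
Let $0<\epsilon\le1/16$.

\noindent(1) Let $d\ge2$ and $\delta\in(0,1/2)$. For every class of at most $2^d$ binary classifiers, there is a learner that stores $O(d(d+\ln(1/\delta))/\epsilon)$ examples and $O(d\ln(1/\delta))$ classifiers and uses $s=O(\ln(d/\delta)/\epsilon)$. For every $k$, every realizable sequence and every fixed task in it, its error on that task is at most $\epsilon$ with probability at least $1-\delta$.

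\noindent(2) Let $d$ be sufficiently large and $d\le k\le2^{\sqrt d}$. There is a class of at most $2^d$ classifiers, on examples of $O(d)$ bits, with the following property. For every learner with at most $k/d$ bits and $s\le\log_2d/(128\epsilon)$, some realizable sequence of $k$ tasks contains a task on which the error exceeds $\epsilon$ with probability at least $1/6$.
\end{theorem}
\begin{proof}
See Appendix~\ref{s:recall}.
\end{proof}

Take $\delta=0.1$, examples of $O(d)$ bits, $d\le k\le2^{\sqrt d}$, and a large enough constant $C$. The worst-case cost of recall is then $\Theta(\ln d/\epsilon)$ for every memory between $Cd^3/\epsilon$ and $k/d$ bits.

\section{Conclusion and Future Works}
For finite classes and feasible oblivious streams, replay of under-performing samples combined with test-time selection retains the past with storage independent of the number of episodes. We determined the worst-case portfolio size, including its leading constant in the regime of Theorem~\ref{t:law}(1). We also determined the order of the number of examples needed to recall a task, in the range of Theorem~\ref{t:recall}. The guarantees concern Algorithm~\ref{alg}, not the bilevel training procedure of \cite{source}. Three questions remain.
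\begin{itemize}
\item Which efficient training procedures can replace exact sampling from $\rho(\cdot\mid V)$?
\item What is the tradeoff when $m$ is of order $\ln M$ or larger?
\item How large must the portfolio be for practical networks on measured channels?
\end{itemize}

\appendix
\section{Proof of Theorem \ref{t:low}}\label{s:low}
The stream gradually reveals $m$ hidden paths, but conceals a value that the correct models share. Without this value, the portfolio must contain many models that leave the paths near every level.

For a word $y$, write $y_{\le x}$ for its first $x$ symbols. Call $y[x]=(y_{x+1},\dots,y_{x+n})$ its \emph{window at level $x$}. Levels range over $0,\dots,H-1$, and $[r]=\{1,\dots,r\}$.

\medskip\noindent{\bf Step 1: The system.}
A model is a triple $(c,y,v)\in[m]\times[r]^{H+n-1}\times[Q]$, and $v$ is its \emph{value}.

A \emph{shape} is a tuple $I=(I_1,\dots,I_m)$ of nonempty subsets of $[r]^n$. Its \emph{size} is the number of distinct nonempty prefixes of words in $I_c$, summed over $c$. This is the number of edges in the forest of the $m$ prefix trees. A shape is \emph{admissible} if its size is at most $E$.

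An admissible forest can be described by listing its edges from the roots down, repeating the last edge until there are $E$ entries. An entry specifies a symbol and a parent, which is a root or the endpoint of an earlier entry. There are thus at most $((E+m)r)^E\le(2Er)^E$ admissible shapes. Each has $|I_c|\le E$ for all $c$.

A sample is a tuple $z=(x,u^1,\dots,u^m,I,Y)$. Here $x$ is a level, $u^c\in[r]^x$, $I$ is admissible, and $Y\subseteq[Q]$ satisfies $1\le|Y|\le E^m$. The model $(c,y,v)$ serves $z$ if and only if
\begin{equation}\label{e:serve}
y_{\le x}=u^c\quad\text{and}\quad\big(\,y[x]\notin I_c\ \text{ or }\ v\in Y\,\big).
\end{equation}
We have $|\cZ|\le Hr^{m(H-1)}(2Er)^EQ^{E^m}$, which gives the stated bound.

\medskip\noindent{\bf Step 2: The stream.}
Draw paths $y^1,\dots,y^m\in[r]^{H+n-1}$ and a value $v^*\in[Q]$, uniformly and independently. Put $\iota_x=(y^1[x],\dots,y^m[x])$. It lies in the set $\mathcal I=([r]^n)^m$, which has $q$ elements.

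For each level $x$ and each $j\in[L+1]$, draw a table $f_{x,j}:\mathcal I\to[Q]$ with independent uniform entries. Then \emph{plant} it, by overwriting $f_{x,j}(\iota_x)$ with $v^*$.

The stream has $B$ blocks, in lexicographic order of $(x,j)$. Block $(x,j)$ lists, in a fixed order of the admissible shapes $I$, the samples
\[
z_{x,j,I}=\big(x,\ y^1_{\le x},\dots,y^m_{\le x},\ I,\ f_{x,j}(I_1\times\dots\times I_m)\big).
\]
A block is therefore determined by its table and the prefixes of length $x$.

The $m$ models $(c,y^c,v^*)$ together serve every sample. Indeed, if $y^c[x]\notin I_c$ for some $c$, the corresponding model serves $z_{x,j,I}$. Otherwise $\iota_x\in I_1\times\dots\times I_m$, and so $v^*\in Y$.

\medskip\noindent{\bf Step 3: The learner does not find $v^*$.}
It suffices to prove the theorem for each fixed random string, so let the learner be deterministic. For $0\le\beta\le B$, let experiment $\beta$ be the construction above with the first $\beta$ tables left unplanted. Experiment $0$ is the real stream. In experiment $B$ the stream is independent of $v^*$, so $\cP_T$ contains a model of value $v^*$ with probability at most $L/Q\le1/8$.

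We compare experiments $\beta-1$ and $\beta$. Let block $\beta$ have level $x$ and table $f$. Let $\mathcal C$ consist of the prefixes $y^c_{\le x}$ and the learner's state before this block. In both experiments the earlier tables are unplanted. Hence $\mathcal C$ has the same law in both, and $(\iota_x,v^*)$ is uniform and independent of $\mathcal C$.

Given $\mathcal C$, the state after the block is a function $\varphi(f)$ with at most $2^S$ values. In experiment $\beta$, the variables $\iota_x$, $v^*$ and $f$ are independent and uniform. In experiment $\beta-1$, the table $f$ is still uniform and independent of $\iota_x$, but $v^*=f(\iota_x)$. By Lemma~\ref{l:index} in Appendix~\ref{s:lem}, the two laws of $(\mathcal C,\iota_x,v^*,\varphi(f))$ are within $\sqrt{S/(2q)}$ in total variation.

Given this quadruple, both experiments continue by the same rule. The path symbols after position $x+n$ are uniform, and all later tables are freshly drawn and planted. The same bound therefore holds for the laws of $(v^*,\cP_T)$. Summing over $\beta$, in the real stream
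\[
\mathbb P(\cP_T\text{ contains a model of value }v^*)\le\frac18+B\sqrt{\frac S{2q}}\le\frac38.
\]
The entries that were not overwritten are independent and uniform, and there are at most $Bq$ of them. Two of them coincide with probability at most $(Bq)^2/(2Q)=1/8$. With probability at least $1/2$, therefore,
\begin{equation}\label{e:good}
\text{the value of each model in $\cP_T$ occurs in at most one table.}
\end{equation}

\noindent{\bf Step 4: A forgotten sample.}
Assume \eqref{e:good}. For each level $x$, define a shape $I(x)$ by
\[
I_c(x)=\{y^c[x]\}\cup\{y[x]:(c,y,v)\in\cP_T,\ y_{\le x}=y^c_{\le x}\}.
\]
The words $y^c[x]$ contribute $mn$ to its size. Consider a model $(c,y,v)\in\cP_T$, and let $\lambda$ be the length of the longest common prefix of $y$ and $y^c$. The model enters $I(x)$ only if $x\le\lambda$. Its window then agrees with $y^c[x]$ in the first $\min\{n,\lambda-x\}$ symbols, so it adds at most $\max\{0,n-(\lambda-x)\}$ prefixes. Over all levels it adds at most $n(n+1)/2$. By \eqref{e:cond},
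\[
\sum_{x=0}^{H-1}\operatorname{size}I(x)\le Hmn+L\,\frac{n(n+1)}2<H(E+1).
\]
Hence $I(x)$ is admissible for some level $x$.

This level has $L+1$ tables. By \eqref{e:good}, one of them, say $f_{x,j}$, contains the value of no model in $\cP_T$. Consider the sample $z_{x,j,I(x)}$, which occurs in the stream. A model of $\cP_T$ with the wrong prefix violates the first condition in \eqref{e:serve}. A model with the right prefix has its window in $I_c(x)$ and its value outside $Y$, so it violates the second. Thus $\cP_T$ does not serve this sample. \qed

\section{Proof of Theorem \ref{t:law}}\label{s:law}
{\bf Upper bounds.} Use Algorithm~\ref{alg} with uniform $\rho$ and $D=m\ln N$. Its state consists of the stored samples and the $mJ$ models, so it is an $(M,mJ)$-learner. In part (1), $D=ma\ln M=M^{o(1)}$. Hence $\ln(M/D)\sim\ln M$, and \eqref{e:up} equals $(2+o(1))m^2ab$. In part (2), $\ln(M/D)\ge\frac12\ln M$, and \eqref{e:up} is at most $2m(1+2ma)(1+2b)\le18m^2ab$.

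\medskip\noindent{\bf Lower bounds.} In Theorem~\ref{t:low}, the expected fraction of unserved samples is at least $1/(2T)$. For each learner, the same bound then holds on some fixed feasible stream. Also, an $(M,L')$-learner with $L'\le L$ is an $(M,L)$-learner. To prove $L^*>L$, even for the averaged criterion, it suffices to choose parameters satisfying \eqref{e:cond} and
\begin{equation}\label{e:check}
|\Omega|\le N,\qquad 2T<1/\eta,\qquad 8B^2S\le q,
\end{equation}
where $S$ is given by \eqref{e:bits}.

\smallskip\emph{Part (1).} Fix an integer $n\ge1$ and $\theta\in(0,1)$, and put $\zeta=(1-\theta)/(1+\theta)$. Choose
\[
r=\big\lceil M^{(1+\theta)/(mn)}\big\rceil,\qquad
H=\Big\lfloor\frac{(1-\theta)\ln N}{\ln r}\Big\rfloor,\qquad
E=\Big\lfloor\frac{(1-\theta)\ln(1/\eta)}{\ln r}\Big\rfloor,
\]
and let $L$ be the largest integer satisfying \eqref{e:cond}. Since $m=o(\ln M)$, we have $\ln r\sim(1+\theta)\ln M/(mn)$ and $M^{1+\theta}\le q\le M^{1+\theta+o(1)}$. Thus $H\sim\zeta mna$, $E\sim\zeta mnb$, and
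\[
L\sim\frac{2HE}{n(n+1)}\sim2\zeta^2\frac n{n+1}\,m^2ab.
\]
The hypothesis $m\ln(mab)=o(\ln M)$ shows that $L$, $B$, $E^m$, $m\ln N$ and $\ln(1/\eta)$ are all $M^{o(1)}$. It also gives $\ln(2E)=o(\ln r)$ and $\ln Q=O(\ln M)$. Therefore
\begin{align*}
\ln|\Omega|&\le(1-\theta)\ln N+O(\ln M),\\
\ln(2T)&\le\ln(2B)+E\ln(2Er)\le(1-\theta+o(1))\ln(1/\eta),\\
\ln(|\cZ|+1)&\le\ln H+mH\ln r+E\ln(2Er)+E^m\ln Q=M^{o(1)}.
\end{align*}
The last line gives $8B^2S\le M^{1+o(1)}$. Since $a\to\infty$, all three conditions in \eqref{e:check} hold eventually. Hence $\liminf L^*/(m^2ab)\ge2\zeta^2n/(n+1)$. Now let $n\to\infty$ and $\theta\to0$.

\smallskip\emph{Part (2).} Take
\[
n=1,\quad r=M^{12},\quad H=\lfloor a/24\rfloor,\quad E=\lfloor b/28\rfloor,\quad L=H(E+1-m)-1,
\]
and let $C_m$ be large enough. Then \eqref{e:cond} holds and $L\ge ab/C_m$. The hypotheses give $H\le M$, $2E\le M$ and $\log_2N\le M$. Hence $L+1\le M^2$, $B\le M^3$ and $Q\le M^{24m+7}$. It follows that
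\[
|\Omega|\le N^{1/2}M^{24m+8}\le N,\qquad 2T\le M^{4+13b/28}<M^b=1/\eta.
\]
Finally, $\log_2(|\cZ|+1)=O_m(M^m\ln M)$, which is at most $M^{m+1}$. So $S\le2M^{m+2}$, and $8B^2S\le16M^{m+8}\le M^{12m}=q$. \qed

\section{Proof of Theorem \ref{t:recall}}\label{s:recall}
{\bf Part (1).} Put $N=2^d$, and draw one batch of $w=\lceil(2/\epsilon)\ln(3N/\delta)\rceil$ examples from each task. A classifier serves a batch if it labels the whole batch correctly. The stream of batches is $1$-feasible. Run Algorithm~\ref{alg} with uniform $\rho$, $D=\ln N$, $M=\lceil eD\rceil$ and $\eta=\delta/3$. It stores at most $M$ batches and $L\le2(1+D)(1+\ln(3/\delta))$ classifiers.

Fix a task. Some classifier with error above $\epsilon/2$ serves its batch with probability at most $Ne^{-\epsilon w/2}\le\delta/3$. By Theorem~\ref{t:up}, the final portfolio therefore contains a classifier with error at most $\epsilon/2$, except with probability $2\delta/3$.

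Output the member with the fewest mistakes on $s=\lceil(32/\epsilon)\ln(3L/\delta)\rceil$ fresh examples. By Chernoff's bounds, a classifier with error at most $\epsilon/2$ makes at least $3\epsilon s/4$ mistakes with probability at most $e^{-\epsilon s/24}$. One with error above $\epsilon$ makes at most $3\epsilon s/4$ mistakes with probability at most $e^{-\epsilon s/32}$. A union bound over the portfolio adds at most $\delta/3$ to the failure probability.

\medskip\noindent{\bf Part (2).} Let $H=2^\kappa$ be the largest power of two not exceeding $d^{1/3}$. Put $q=\lfloor k/H\rfloor$ and $r=100k$, and let the learner have $S\le k/d$ bits. For large $d$,
\[
Hr^H\le2^d,\qquad S\le q/5000,\qquad \kappa\ge\tfrac14\log_2d.
\]
The last inequality gives $16\epsilon s/\kappa\le1/2$. Let $\operatorname{bin}(x)\in\{0,1\}^\kappa$ be the binary expansion of $x\in\{0,\dots,H-1\}$.

\emph{The class.} The inputs are a point $\bot$ and the pairs $(y',p)\in[r]^H\times[\kappa]$. A classifier is a pair $(y,v)\in[r]^H\times\{0,1\}^\kappa$. It labels $\bot$ by $0$ and $(y,p)$ by $v_p$. For $y'\ne y$, it labels $(y',p)$ by $\operatorname{bin}(\lambda)_p$, where $\lambda$ is the length of the longest common prefix of $y$ and $y'$.

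\emph{The tasks.} Let $\nu(y',x)$ put mass $1-16\epsilon$ on the example $(\bot,0)$, and mass $16\epsilon/\kappa$ on each example $((y',p),\operatorname{bin}(x)_p)$. Draw $y\in[r]^H$, $x^*\in\{0,\dots,H-1\}$ and $i^*\in[q]$ uniformly and independently. For each level $x$ and each $i\in[q]$, let $y_{x,i}$ consist of $y_{\le x}$ followed by an independent uniform suffix. Then plant $y$, by setting $y_{x^*,i^*}=y$.

Present the tasks $\nu(y_{x,i},x)$ level by level, followed by $k-Hq$ tasks concentrated on $(\bot,0)$. The task to be recalled is $\nu(y,x^*)$. With probability at least $1-k/r=0.99$, every unplanted word $y_{x,i}$ differs from $y$ in position $x+1$. In that case the classifier $(y,\operatorname{bin}(x^*))$ has zero error on all tasks.

\emph{Removing the plant.} We may give the learner a full description of each task as it arrives, and fix its random string. Consider a null experiment in which nothing is planted, but the final examples and the error still refer to $\nu(y,x^*)$.

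Condition on $x^*$, on $y_{\le x^*}$, and on the state before level $x^*$. These have the same law in both experiments, and the remaining suffix of $y$ is uniform. Apply Lemma~\ref{l:index} with $f(i)$ the suffix of $y_{x^*,i}$, with $\iota=i^*$, and with $v$ the suffix of $y$. Given $x^*$, $y$ and the state after level $x^*$, the two experiments continue identically. Their probabilities of error above $\epsilon$ thus differ by at most $\sqrt{S/(2q)}\le0.01$.

\emph{The null experiment.} Here $\operatorname{bin}(x^*)$ is uniform on $\{0,1\}^\kappa$. It is independent of $y$, the final state and the inputs of the $s$ examples, taken together. Each input $(y,p)$ occurs among these examples with probability at most $16\epsilon s/\kappa\le1/2$. When it does not occur, its label is a fair coin given everything the learner has.

The fraction $X$ of the $\kappa$ inputs $(y,p)$ that are misclassified therefore satisfies $\mathbb EX\ge1/4$. Since $X\le1$, this gives $\mathbb P(X>1/16)\ge1/5$. The event $X>1/16$ implies an error above $\epsilon$.

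In the real experiment, the sequence is thus realizable and the error exceeds $\epsilon$ with probability at least $0.2-0.01-0.01>1/6$. Averaging over the random string, and then fixing the best outcome of the construction, yields the required sequence and task. \qed

\section{Realizing the Hard System in Problem \eqref{e:rate}}\label{s:embed}
Introduce three kinds of links:
\begin{itemize}
\item a symbol link $(c,p,i)$ for each $c\in[m]$, position $p\in[H+n-1]$ and $i\in[r]$;
\item a window link $(c,x,\omega)$ for each $c\in[m]$, level $x$ and $\omega\in[r]^n$;
\item a value link $v$ for each $v\in[Q]$.
\end{itemize}
The model $(c,y,v)$ is the schedule that gives full power to the symbol links $(c,p,y_p)$, the window links $(c,x,y[x])$ and the value link $v$. All other links are silent.

The sample $(x,u^1,\dots,u^m,I,Y)$ is a channel with no cross gains and target rate $2x+1$. Its direct gains give the following rates at full power. The symbol links $(c,p,u^c_p)$ with $p\le x$ have rate $2$. The window links $(c,x,\omega)$ with $\omega\notin I_c$, and the value links in $Y$, have rate $1$. All other links have rate $0$.

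A model with the wrong prefix has sum-rate at most $2(x-1)+2=2x$. A model with the right prefix has sum-rate $2x+\mathbf 1\{y[x]\notin I_c\}+\mathbf 1\{v\in Y\}$. Reaching the target is therefore equivalent to \eqref{e:serve}.

\section{An Additional Lemma}\label{s:lem}
The following form of the index bound is standard.

\begin{lemma}\label{l:index}
Let $f(1),\dots,f(q)$ and $v$ be uniform on a finite set, let $\iota$ be uniform on $[q]$, and let all of them be independent. If $\varphi$ takes at most $2^S$ values, then the laws of $(\iota,f(\iota),\varphi(f))$ and $(\iota,v,\varphi(f))$ are within $\sqrt{S/(2q)}$ in total variation.
\end{lemma}
\begin{proof}
The Kullback--Leibler divergence of the first law from the second is the average mutual information $q^{-1}\sum_i\mathsf I(f(i);\varphi(f))$. The entries of $f$ are independent, so the sum is at most $\mathsf I(f;\varphi(f))\le S\ln2$. Pinsker's inequality completes the proof.
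\end{proof}

\end{document}
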